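\documentclass[prd,amsmath,amssymb,aps,onecolumn,floatfix,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\xd}{x^{\rm d}}
\newcommand{\hP}{\hat\Psi}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Minimax Covariance Estimator Error for Gaussian Simulations\\ with a Cosmology-Dependent Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the covariance matrix of $N_b$ bands is estimated from $N_s$ simulations, a fit loses a fraction $\gamma=N_b/N_s$ of its information. We ask how much any method must lose when the covariance also depends on the parameters and every seed can be rerun in every cosmology. We treat Gaussian simulations whose fluctuations, at fixed seed, respond to the parameters linearly and weakly in each mode. In the limit of many bands, with $0<\gamma<1$ fixed and a wide parameter range, the smallest worst-case variance of each parameter is given by the inverse of $(1-\gamma)[M+Q(Q+\frac{\gamma}{1-\gamma}K)^{-1}Q]$. Here $M$ and $Q$ are the Fisher matrices of the mean and of the covariance, and $K$ bounds the rate at which a change of parameters scrambles a realization. We give an estimator that attains this value and prove the matching lower bound. The loss due to $K$ can exceed the familiar one by an arbitrarily large factor.
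\end{abstract}

\maketitle

\section{Introduction}

Many statistics measured by galaxy surveys have covariance matrices that are known only through simulations. Parameters $p$ are then usually inferred from
\be\label{like}
-2\ln{\cal L}(p)=\big(\xd-\bar x(p)\big)^T\hP(p)\big(\xd-\bar x(p)\big)-\ln\det\hP(p),
\ee
where $\xd$ is the data in $N_b$ bands, $\bar x(p)$ is the predicted mean, and $\hP$ estimates the inverse covariance from $N_s$ simulations. For a covariance that does not depend on $p$, Dodelson and Schneider~\cite{DS} showed that the noise in $\hP$ multiplies every parameter variance by about $1+N_b/N_s$. They left open the case of a covariance that varies with cosmology. They expected its extra contributions to be sub-dominant, provided that the noise in $\hP$ is nearly the same in all cosmologies. This paper determines the extra contribution, and how much of it a better method could remove.

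The case of a fixed covariance is well understood. The moments of $\hP$ are given in Refs.~\cite{Hartlap,Taylor}, their consequences for error bars in Refs.~\cite{Percival,SH}, and an analogous effect in simulation-based inference in Ref.~\cite{Homer}. A good analytic model reduces the loss~\cite{Pope,Friedrich}. Without one, the problem is that of estimating the intercept of a regression with random design, whose decision theory is classical~\cite{Brown}. The same loss occurs in adaptive beamforming~\cite{RMB}, where Ref.~\cite{Cheng} recently proved it locally minimax to first order in $1/N_s$ at fixed $N_b$.

Less is known when the covariance varies. Ref.~\cite{Morrison} forecast that an emulator could estimate it with about as many simulations as a single cosmology requires. Ref.~\cite{Kodwani} studied the effect on parameters when the dependence is known exactly. The closest work to ours is that of Coulton and Wandelt~\cite{CW}. They compress the data to the score~\cite{Alsing}, identify the noise in the simulated derivative of the covariance as a source of bias in Fisher forecasts, and show that a noisy score loses information. That analysis concerns particular estimators. We know of no earlier determination of the loss that all estimators must incur.

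Here we find that loss, to all orders in $\gamma=N_b/N_s$, for Gaussian simulations that are linear in $p$ at fixed seed and respond weakly in each mode. The analyst may run each of $N_s$ random seeds in every cosmology. The best worst-case variance, in the limit of many bands, is that of an experiment with Fisher matrix
\be\label{main}
F_*=(1-\gamma)\left[M+Q\,(Q+gK)^{-1}Q\right],\qquad g\equiv\frac{\gamma}{1-\gamma},
\ee
in place of the ideal $F=M+Q$. The matrices $M$ and $Q$ are the information in the mean and in the covariance. The matrix $K$, defined in \S\ref{general}, is a property of the simulation code that does not appear in the likelihood. For one parameter, the fraction of the information that is lost is
\be\label{loss}
1-\frac{F_*}{F}=\frac{N_b}{N_s}\left[1+\frac KF\,\frac{Q}{Q+gK}\right].
\ee
The first term is the result of Ref.~\cite{DS}. The second can be far larger, even though matching the seeds makes the noise in $\hP$ almost independent of cosmology in operator norm.

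We begin with an example in which the new term appears although the fiducial covariance is known exactly. We then derive the exact covariance of the score of Eq.~(\ref{like}), construct an estimator that attains Eq.~(\ref{main}), and prove that none does better. We end with illustrative numbers for a future survey.

\section{Simple Example}\label{toy}

Take one parameter and three positive numbers $M,Q,K$. Let the $N_b=1+d+r$ bands be
\be
x_0=e_0+\sqrt M\,p,\qquad z\in\mathbb R^d,\qquad w=e+p\sqrt{K/r}\,(\Gamma z+\eta)\in\mathbb R^r .
\ee
The seed fixes $e_0,z,e,\eta$, which have independent standard normal entries. The covariance at $p=0$ is the identity, and the only unknown in the simulator is the $r\times d$ matrix $\Gamma$. If $\Gamma$ were known, the Fisher information at $p=0$ would be $M+K\|\Gamma\|_F^2/r$, where $\|\cdot\|_F$ is the Frobenius norm. Draw the entries of $\Gamma$ independently from $N(0,\lambda)$ with $\lambda=Q/(Kd)$. The information is then $M+Q$, up to relative fluctuations of order $(rd)^{-1/2}$.

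Running seed $t$ in all cosmologies reveals $z_t$ and $\Gamma z_t+\eta_t$, and nothing more about $\Gamma$. Given the simulations, the rows of $\Gamma$ are independent Gaussians with covariance $\Pi=(\lambda^{-1}I+\sum_t z_tz_t^T)^{-1}$. Call the posterior mean $\hat\Gamma$. Given also the $z$ of the data, the $w$ of the data is Gaussian with mean $p\sqrt{K/r}\,\hat\Gamma z$ and covariance $[1+p^2(K/r)(1+z^T\Pi z)]I$. The information on $p$ in everything the analyst sees is therefore at most
\be
M+\frac Kr\av{\|\hat\Gamma\|_F^2}+\frac{2p^2K^2}{r}\av{(1+z^T\Pi z)^2}.
\ee
Now $\av{\|\hat\Gamma\|_F^2}=r(\lambda d-\av{\tr\Pi})$, and Jensen's inequality gives $\av{\tr\Pi}\ge d/(\lambda^{-1}+N_s)$. Also $z^T\Pi z\le\lambda|z|^2$, so the last average is at most $3(1+Q/K)^2$. For $|p|\le W$ the information is thus at most
\be\label{toyJ}
J=M+\frac{Q^2}{Q+Kd/N_s}+\frac{6W^2(Q+K)^2}{r}.
\ee

To turn this into a bound on all estimators we use the van Trees inequality~\cite{GL}, in the following form. Suppose that for $|p|\le W$ there is a random variable $U$ with $\av{U^2}\le J$ such that $d\av{\phi}/dp=\av{\phi U}$ for every bounded function $\phi$ of the observations. If $p$ has density $\varpi(p)=W^{-1}\cos^2(\pi p/2W)$, then every estimator obeys
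\be\label{vT}
\av{(\hat p-p)^2}\ge\frac1{J+\pi^2/W^2}.
\ee
Indeed, after clipping $\hat p$ to $[-W,W]$, integration by parts gives $\av{(\hat p-p)(U+\varpi'/\varpi)}=1$, and Eq.~(\ref{vT}) follows by Cauchy--Schwarz.

Take $W$ large, then $r$ large, then $d\gg r$. No method can use more information than $M+Q^2/(Q+\gamma K)$, which is about $F-\gamma K$ for small $\gamma$. The reason is that a change of cosmology brings fresh noise $\eta$ into each realization, and the derivative of the covariance has to be measured through that noise. A better estimate of the fiducial covariance cannot help, since that matrix is already exact. (Gaussian priors are used in the same way for regression with a known design covariance in Ref.~\cite{Dicker}.) In the general case the fiducial covariance is unknown too, and the two errors compound.

\section{Cosmology-Dependent Covariance Error in the General Case}\label{general}

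We allow $N_p$ parameters and, as in Ref.~\cite{DS}, linearize about a fiducial model at $p=0$. With the fiducial mean subtracted, one seed produces the bands
\be\label{model}
x(p)=\xi+\sum_{\alpha=1}^{N_p}p_\alpha(a_\alpha+\xi_\alpha).
\ee
The derivatives $a_\alpha$ of the mean are known. The vectors $\xi,\xi_1,\dots,\xi_{N_p}$ depend on the seed and are jointly Gaussian with mean zero and unknown joint covariance. We assume that $C=\av{\xi\xi^T}$ is invertible and write $\Psi=C^{-1}$.

The analyst sees the whole function $x_t(p)$ for $N_s$ independent seeds $t$. The data $\xd$ come from one more seed, at one unknown value of $p$. Any campaign that uses $N_s$ random seeds and records only the bands reveals no more than this, even if it chooses its cosmologies after looking at the data.

Split the response into a part predictable from $\xi$ and a part independent of it,
\be
\xi_\alpha=R_\alpha\xi+\eta_\alpha .
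\ee
The derivative of the covariance at $p=0$ is $C_{,\alpha}=R_\alpha C+CR_\alpha^T$. The Fisher matrix there is $F^\mu+F^C$, where
\be
F^\mu_{\alpha\beta}=a_\alpha^T\Psi a_\beta,\qquad
F^C_{\alpha\beta}=\tfrac12\tr(\Psi C_{,\alpha}\Psi C_{,\beta})=\tr(R_\alpha R_\beta)+\tr(\Psi R_\alpha CR_\beta^T).
\ee
Two more $N_p\times N_p$ matrices describe the simulator:
\be
H_{\alpha\beta}=\av{\eta_\alpha^T\Psi\eta_\beta},\qquad
T_{\alpha\beta}=\tr(R_\alpha R_\beta)-\frac{\tr R_\alpha\tr R_\beta}{N_b}.
\ee
The first measures the fresh noise. The second is negative only in a parameter direction whose response matrix has complex eigenvalues, so that modes are rotated into one another. All four matrices are unchanged by invertible linear transformations of the bands.

Consider first Eq.~(\ref{like}). Let $\nu=N_s-N_b$, let $S(p)=\sum_t[x_t(p)-\bar x(p)][x_t(p)-\bar x(p)]^T$, and take the unbiased estimate $\hP(p)=(\nu-1)S(p)^{-1}$. We drop the argument at $p=0$. With $\hat R_\alpha=(\sum_t\xi_{t\alpha}\xi_t^T)S^{-1}$ we have $\partial_\alpha S=\hat R_\alpha S+S\hat R_\alpha^T$. The score $\partial_\alpha\ln{\cal L}$ at $p=0$ is therefore $m_\alpha(\xd)+q_\alpha(\xd)$, where
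\be\label{mq}
m_\alpha(x)=a_\alpha^T\hP x,\qquad q_\alpha(x)=x^T\hP\hat R_\alpha x-\tr\hat R_\alpha .
\ee
These statistics are also invariant under linear transformations, so we may set $C=I$ when studying them. For $\nu>3$, the error $\Delta\Psi=\hP-I$ then has the inverse Wishart moments~\cite{Taylor,DS}
\be\label{AB}
\av{\Delta\Psi_{ij}\Delta\Psi_{kl}}=A\,\delta_{ij}\delta_{kl}+B(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad
A=\frac2{\nu(\nu-3)},\quad B=\frac{\nu-1}{\nu(\nu-3)}.
\ee
(The mean is known here, so $S$ has $N_s$ degrees of freedom rather than $N_s-1$.)

\begin{proposition}\label{exact}
Assume Eq.~(\ref{model}) with $\nu>5$, and let the data be drawn at $p=0$. Then $m$ and $q$ have mean zero and are uncorrelated, and
\begin{align}
\av{m_\alpha m_\beta}&=B(N_s-1)F^\mu_{\alpha\beta},\\
\av{q_\alpha q_\beta}&=B(N_s+1)F^C_{\alpha\beta}-B(N_b+2)\tr(R_\alpha R_\beta)+(A+B)\tr R_\alpha\tr R_\beta+D\,H_{\alpha\beta},\label{qq}
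\end{align}
where
\be
D=B(N_s-1)\left[\frac{N_b+2}{\nu-5}-\frac2{\nu-1}\right]+\frac1{\nu-1}.
\ee
\end{proposition}

\pf
Write $x$ for the data. Since $m$ is odd in $x$ and $q$ is even, $\av m=0$ and $\av{m_\alpha q_\beta}=0$. Eq.~(\ref{AB}) gives $\av{\hP^2}=[1+A+B(N_b+1)]I=B(N_s-1)I$, and hence $\av{m_\alpha m_\beta}$.

Write $\hat R_\alpha=R_\alpha+E_\alpha$ with $E_\alpha=(\sum_t\eta_{t\alpha}\xi_t^T)S^{-1}$. Then
\be
q_\alpha=\left[x^T\hP R_\alpha x-\tr R_\alpha\right]+\sum_t\eta_{t\alpha}^T(\hP xx^T-I)S^{-1}\xi_t .
\ee
Both pieces have mean zero. They are uncorrelated, because the $\eta_{t\alpha}$ are independent of $x$ and of the $\xi_t$. By Wick's theorem, the covariance of the first piece is
\be
\av{\tr(\hP R_\alpha\hP R_\beta)}+\av{\tr(\hP^2R_\alpha R_\beta^T)}+\av{\tr(\Delta\Psi R_\alpha)\tr(\Delta\Psi R_\beta)} .
\ee
By Eq.~(\ref{AB}) this equals
\be
(1+A+B)\tr(R_\alpha R_\beta)+B(N_s+1)\tr(R_\alpha R_\beta^T)+(A+B)\tr R_\alpha\tr R_\beta .
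\ee
Substituting $\tr(R_\alpha R_\beta^T)=F^C_{\alpha\beta}-\tr(R_\alpha R_\beta)$ gives the first three terms of Eq.~(\ref{qq}).

The average of $(\hP xx^T-I)S^{-1}(xx^T\hP-I)$ is rotationally invariant. Call it $D\,I$; the covariance of the second piece is then $DH_{\alpha\beta}$. Taking the trace,
\be
N_bD=(\nu-1)^2\av{(x^TS^{-1}x)(x^TS^{-2}x)}-2(\nu-1)\av{x^TS^{-2}x}+\frac{N_b}{\nu-1}.
\ee
Rotate $x$ onto the first axis and partition $S$. Then $x^TS^{-1}x=|x|^2/X$ and $x^TS^{-2}x=|x|^2(1+|S_{22}^{-1}S_{21}|^2)/X^2$. The Schur complement $X\sim\chi^2_{\nu+1}$ is independent of $(S_{21},S_{22})$, and $\av{|S_{22}^{-1}S_{21}|^2}=\av{\tr S_{22}^{-1}}=(N_b-1)/\nu$~\cite{Muirhead}. Inserting $\av{|x|^4}=N_b(N_b+2)$, $\av{X^{-2}}=[(\nu-1)(\nu-3)]^{-1}$ and $\av{X^{-3}}=\av{X^{-2}}/(\nu-5)$ gives $D$.
\epf

Now let $N_b,N_s\to\infty$ with $N_b/N_s\to\gamma\in(0,1)$, keeping $F^\mu$ and $\av{|\xi_\alpha|^2}$ bounded. Then $BN_s\to1+g$, $BN_b\to g$, $AN_b\to0$ and $D\to g(1+g)$, so
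\be\label{lim}
\av{mm^T}=(1+g)F^\mu+o(1),\qquad \av{qq^T}=(1+g)F^C+g(H-T)+g^2H+o(1).
\ee
With $F=F^\mu+F^C$, the linearized likelihood fit $\hat p=F^{-1}(m+q)$ therefore has limiting covariance
\be\label{plugin}
(1+g)F^{-1}+g\,F^{-1}\left[(1+g)H-T\right]F^{-1}.
\ee
The first term is the factor of Ref.~\cite{DS}. The second can be present even when the true covariance has zero derivative.

To ask what other methods can do, we must say which simulators they have to handle. Fix positive semidefinite $N_p\times N_p$ matrices $M$ and $Q$ with $M+Q$ invertible, and a positive definite $K$. Let $\|\cdot\|$ be the operator norm and $\preceq$ the order on symmetric matrices. Define ${\cal S}_\delta$ as the set of simulators of the form (\ref{model}) for which
\begin{align}
&\|F^\mu-M\|\le\delta,\qquad \|F^C-Q\|\le\delta,\label{c1}\\
&H\preceq K+\delta I,\qquad H-T\preceq K+\delta I,\label{c2}\\
&\av{\xi_\alpha\xi_\alpha^T}\preceq\delta\,C\quad\text{for each }\alpha.\label{c3}
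\end{align}
Condition (\ref{c2}) says that $K$ bounds the fresh noise, together with any net rotation of the modes. Condition (\ref{c3}) says that the fluctuation in any one mode changes little when the parameters move by an error bar. Nothing else is assumed about $C$.

For a combination $\ell\cdot p$ of the parameters, $\ell\ne0$, define the minimax risk
\be
{\cal R}=\inf_{\hat\phi}\ \sup_{{\cal S}_\delta}\ \sup_{|p|\le W}\av{(\hat\phi-\ell\cdot p)^2}.
\ee
The infimum is over all measurable functions of the data and the simulations. They may be biased or nonlinear, and may use $a_\alpha,M,Q,K,\delta$ and $W$.

\begin{theorem}\label{thm}
Fix $N_p,M,Q,K$ as above, and let $N_b,N_s\to\infty$ with $N_b/N_s\to\gamma\in(0,1)$. With $F_*$ given by Eq.~(\ref{main}),
\be
\lim_{W\to\infty}\ \lim_{\delta\to0}\ \lim_{N_b\to\infty}{\cal R}=\ell^TF_*^{-1}\ell ,
\ee
where the innermost limit may be read as either $\liminf$ or $\limsup$. If $\gamma\ge1$, the left side is infinite.
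\end{theorem}

This is our main result. In general $F_*$ is not proportional to $M+Q$, so the error changes the shape of the constraints as well as their size. The statement for $\gamma\ge1$ follows from the rest: adding seeds cannot increase ${\cal R}$, and $F_*\to0$ as $\gamma\uparrow1$. The next two subsections prove the upper and lower bounds for $\gamma<1$.

\subsection{An optimal estimator}\label{upper}

The likelihood gives $m$ and $q$ equal weight. We reduce the weight of $q$ to allow for its noise:
\be\label{est}
\hat p=(1-\gamma)F_*^{-1}\left[m(\xd)+Q(Q+gK)^{-1}q(\xd)\right].
\ee
We then clip $\ell\cdot\hat p$ to $[-W|\ell|,W|\ell|]$. Computing Eq.~(\ref{est}) requires each seed at only $N_p+1$ cosmologies.

Set $C=I$ and take $\delta\le1$. In this subsection, $O(\cdot)$ and $o(1)$ are uniform over ${\cal S}_\delta$ and $|p|\le W$, and the constants depend only on $M,Q,K,\gamma,W,\ell$. Since $\tr R_\alpha^2\ge T_{\alpha\alpha}$,
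\be\label{bdd}
\av{|\xi_\alpha|^2}=\|R_\alpha\|_F^2+H_{\alpha\alpha}\le F^C_{\alpha\alpha}+H_{\alpha\alpha}-T_{\alpha\alpha}=O(1).
\ee
So Eq.~(\ref{lim}) holds uniformly on ${\cal S}_\delta$. The extreme eigenvalues of $S/N_s$ converge to $(1\pm\sqrt\gamma)^2$~\cite{BaiYin}. The event ${\cal E}=\{N_s\|S^{-1}\|\le2(1-\sqrt\gamma)^{-2}\}$ therefore has probability tending to one.

\begin{lemma}\label{resp}
Let $\xi$ be the output that the seed of the data would give at $p=0$. On ${\cal E}$,
\be
m(\xd)=m(\xi)+Mp,\qquad q(\xd)=q(\xi)+Qp,
\ee
up to remainders whose mean squares are $O(\delta)+o(1)$.
\end{lemma}

\pf
Write $\xd=\xi+a+\zeta$ with $a=\sum p_\alpha a_\alpha$ and $\zeta=\sum p_\alpha\xi_\alpha$. Then $|a|=O(1)$. By Eqs.~(\ref{c3}) and (\ref{bdd}), the covariance $V$ of $\zeta$ has $\|V\|=O(\delta)$ and $\tr V=O(1)$, so $\|V\|_F^2=O(\delta)$. Also $\av{\zeta\xi^T}=R\equiv\sum p_\alpha R_\alpha$, with $RR^T\preceq V$. On ${\cal E}$ we have $\|\hP\|=O(1)$.

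The change in $m_\alpha$ is $a_\alpha^T\hP a+a_\alpha^T\hP\zeta$. The first term has mean $(F^\mu p)_\alpha$ and, by Eq.~(\ref{AB}), variance $O(1/N_s)$. The second has mean square $O(\delta)$. With Eq.~(\ref{c1}), this proves the first statement.

For the second, fix $\alpha$ and put $G=\hP\hat R_\alpha+\hat R_\alpha^T\hP$. Given the $\xi_t$, the matrix $E=\hat R_\alpha-R_\alpha$ is centered Gaussian with
\be\label{Ecov}
\av{E_{ij}E_{kl}}=\av{\eta_\alpha\eta_\alpha^T}_{ik}\,(S^{-1})_{jl}.
\ee
The first factor is a matrix of norm at most $\delta$ and trace $O(1)$. On ${\cal E}$, and conditionally on the $\xi_t$, it follows that for any fixed vector $u$
\be
\av{\|E\|_F^2}=O(1),\qquad \av{|Eu|^2}=O(|u|^2/N_s),\qquad \av{|E^Tu|^2}=O(\delta|u|^2).
\ee
Moreover $\|R_\alpha\|^2\le\delta$ and $\|R_\alpha\|_F=O(1)$. Hence, on ${\cal E}$, $\av{\|G\|_F^2}=O(1)$ and $\av{|Ga|^2}=O(\delta)+o(1)$. Now
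\be
q_\alpha(\xd)-q_\alpha(\xi)=\xi^TG\zeta+\left(\xi+\zeta+\tfrac12a\right)^TGa+\tfrac12\zeta^TG\zeta .
\ee
Condition on the simulations. The middle term has mean square $O(|Ga|^2)$, and the last has mean square at most $\frac34\|G\|_F^2\|V\|_F^2$. The first has mean $\tr(GR)$ and variance $\tr(GVG)+\tr(GRGR)\le2\|V\|\,\|G\|_F^2$.

It remains to evaluate
\be
\tr(GR_\beta)=\tr(\hP R_\alpha C_{,\beta})+\tr(\hP E\,C_{,\beta}).
\ee
By Eq.~(\ref{AB}), the first term has mean $F^C_{\alpha\beta}$ and variance $O(1/N_s)$. By Eq.~(\ref{Ecov}), the second has conditional mean zero and conditional variance at most $\delta\|S^{-1}\|\,\|C_{,\beta}\hP\|_F^2$, which is $O(1/N_s)$ on ${\cal E}$. Eq.~(\ref{c1}) completes the proof.
\epf

By Lemma~\ref{resp} and the definition of $F_*$, on ${\cal E}$
\be\label{err}
\hat p-p=(1-\gamma)F_*^{-1}\left[m(\xi)+Q(Q+gK)^{-1}q(\xi)\right]
\ee
up to a remainder of mean square $O(\delta)+o(1)$. Eqs.~(\ref{lim}), (\ref{c1}) and (\ref{c2}) give, to the same accuracy,
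\be
\av{mm^T}\preceq(1+g)M,\qquad \av{qq^T}\preceq(1+g)(Q+gK).
\ee
Since $1+g=(1-\gamma)^{-1}$, the bracket in Eq.~(\ref{err}) has covariance at most $(1-\gamma)^{-2}F_*$, and the whole right side has covariance at most $F_*^{-1}$, again up to $O(\delta)+o(1)$. Clipping never increases the error, and it limits the contribution from outside ${\cal E}$ to $o(1)$. Thus $\limsup{\cal R}\le\ell^TF_*^{-1}\ell+O(\sqrt\delta)$ for every $W$, which is the upper bound in Theorem~\ref{thm}.

\subsection{Lower bound}\label{lower}

We construct a random simulator that lies in ${\cal S}_\delta$ with probability tending to one, and bound the information on $p$ that survives averaging over it. The response to $p$ is carried by hidden variables $y$. A simulation reveals its own $y$, because it is run in several cosmologies. For the data, $y$ has to be inferred from the other bands. We generate those bands from $y$ one at a time, which keeps the averaged model Gaussian at each step.

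The triangular parametrization of an unknown covariance is a standard device in minimax theory~\cite{JS}. To obtain the exact constant, we also have to make later bands couple more strongly to $y$, at the rate given in Eq.~(\ref{profile}).

\medskip\noindent{\it The simulators.}
Diagonalize $Q$ and $K$ together. There is a basis $u_l$ of $\mathbb R^{N_p}$ and there are numbers $0\le\rho_l<1$ such that $Q=\sum\rho_lu_lu_l^T$ and $K=\sum(1-\rho_l)u_lu_l^T$. Replace each $u_l$ by $r/N_p$ copies of $u_l\sqrt{N_p/r}$, where $r$ is a large multiple of $N_p$. This gives pairs $(\rho_i,u_i)$, $i=1,\dots,r$, with $|u_i|^2=O(1/r)$ and
\be\label{diag}
Q=\sum_i\rho_iu_iu_i^T,\qquad K=\sum_i(1-\rho_i)u_iu_i^T,\qquad Q(Q+gK)^{-1}Q=\sum_i\rho_i^*u_iu_i^T,
\ee
where
\be
\rho_i^*=\frac{\rho_i^2}{\rho_i+g(1-\rho_i)} .
\ee
Choose also vectors $v_i$ with $\sum_iv_iv_i^T=M$. We hold $r$ fixed as $N_b\to\infty$, and put $d=N_b-r$.

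A seed consists of independent standard normal vectors $y,e\in\mathbb R^r$ and $\epsilon\in\mathbb R^d$. The bands are
\begin{align}
z_j&=\sum_{k<j}\beta_{jk}z_k+\sum_ib_{ji}y_i+\epsilon_j, && j=1,\dots,d,\\
w_i&=\sum_j\beta'_{ij}z_j+e_i+(u_i\cdot p)\,y_i+v_i\cdot p, && i=1,\dots,r.
\end{align}
This has the form (\ref{model}), with $a_\alpha$ independent of the coefficients $\beta,\beta',b$. The coefficients are shared by all seeds and are drawn independently:
\be
\beta_{jk}\sim N(0,L_j^2),\qquad \beta'_{ij}\sim N(0,L'^2),\qquad b_{ji}\sim N(0,\lambda_{ji}).
\ee
The widths $L_j$ and $L'$ will be taken very large. With a dot denoting a derivative, the couplings are
\be\label{profile}
\lambda_{ji}=\frac{\dot\Delta_i(j/N_s)}{N_s},\qquad \Delta_i(s)=\frac{\omega_is}{1-(1+\omega_i)s},\qquad \omega_i=\frac{\rho_i}{g}.
\ee
Since $1-(1+\omega_i)\gamma=(1-\gamma)(1-\rho_i)>0$, each $\Delta_i$ is smooth and nondecreasing on a neighborhood of $[0,\gamma]$, and $\Delta_i(\gamma)=\rho_i/(1-\rho_i)$.

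For given coefficients, $z_1,\dots,z_{j-1}$ determine and are determined by the variables $b_k\cdot y+\epsilon_k$ with $k<j$, where $b_k=(b_{ki})_i$. The conditional covariance of $y$ given them is $(I+\sum_{k<j}b_kb_k^T)^{-1}$. The sum in this expression has mean ${\rm diag}\,\Delta_i(j/N_s)+O(1/N_s)$, and its entries have variance $O(1/N_s)$. Therefore, in mean square over the coefficients and uniformly in $j\le d+1$,
\be\label{vary}
{\rm Var}(y_i\,|\,z_1,\dots,z_{j-1})=\frac1{1+\Delta_i(j/N_s)}+o(1).
\ee
In particular ${\rm Var}(y_i|z)\to1-\rho_i$.

To check membership in ${\cal S}_\delta$, replace $w$ by $w-\beta'z$. This linear transformation leaves conditions (\ref{c1})--(\ref{c3}) unchanged, and it makes $C$ block diagonal with the identity as its $w$ block. So $F^\mu=M$, and Eq.~(\ref{c3}) holds once $r$ is large. Each $R_\alpha$ maps the $z$ block into the $w$ block and annihilates the $w$ block. Hence $\tr R_\alpha=\tr(R_\alpha R_\beta)=0$, $T=0$, and
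\be
H=\sum_i{\rm Var}(y_i|z)\,u_iu_i^T\to K,\qquad F^C=\sum_i\left[1-{\rm Var}(y_i|z)\right]u_iu_i^T\to Q
\ee
in probability. The simulator thus lies in ${\cal S}_\delta$ with probability tending to one, whatever the widths $L_j$ and $L'$. From now on, averages include the coefficients.

\medskip\noindent{\it Information on the hidden variables.}
Label the seed of the data $t=0$. Let $Y$ and $Z$ be the matrices whose $N_s+1$ rows are the $y$ and the $z$ of all the seeds. Let $f(Y,Z)$ be their joint density, which does not depend on $p$, and define $\sigma_i=\partial\ln f/\partial Y_{0i}$.

\begin{lemma}\label{hidden}
The widths $L_j$ can be chosen, depending on $N_b$ and $N_s$, so that for every $i$
\be
\av{\sigma_i^2}\le\frac1{1-\rho_i^*}+o(1),\qquad \av{\sigma_i^4}=O(1).
\ee
\end{lemma}

\pf
Let $Y_i$ be column $i$ of $Y$, and let $Z_{<j}$ consist of the first $j-1$ columns of $Z$. The coefficients of band $j$ are independent of $(Y,Z_{<j})$. Given these matrices, column $j$ of $Z$ is therefore centered Gaussian with covariance
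\be
\Sigma_j=I+L_j^2Z_{<j}Z_{<j}^T+\sum_i\lambda_{ji}Y_iY_i^T .
\ee
So $\sigma_i=-Y_{0i}+\sum_j\sigma_{ij}$, where $\sigma_{ij}$ is the score of this conditional distribution. Each $\sigma_{ij}$ has mean zero given $(Y,Z_{<j})$, and hence $\av{\sigma_i^2}=1+\sum_j\av{\sigma_{ij}^2}$.

Fix $i$ and $j$, and abbreviate $\Sigma=\Sigma_j$ and $\lambda=\lambda_{ji}$. The conditional variance of $\sigma_{ij}$ is
\be
\frac12\tr\left[\left(\Sigma^{-1}\frac{\partial\Sigma}{\partial Y_{0i}}\right)^2\right]=\lambda^2\left[(\Sigma^{-1})_{00}\,Y_i^T\Sigma^{-1}Y_i+(\Sigma^{-1}Y_i)_0^2\right].
\ee
The $N_s+1$ rows of $(Y,Z)$ are exchangeable, so under the expectation we may average the index $0$ over all rows. Put $P=(I+L_j^2Z_{<j}Z_{<j}^T)^{-1}$ and $\kappa=Y_i^TPY_i$. Using $\Sigma^{-1}\preceq(P^{-1}+\lambda Y_iY_i^T)^{-1}\preceq P\preceq I$, we get
\be\label{sij}
\av{\sigma_{ij}^2}=\frac{\lambda^2}{N_s+1}\left\langle\tr\Sigma^{-1}\;Y_i^T\Sigma^{-1}Y_i+|\Sigma^{-1}Y_i|^2\right\rangle
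\le\lambda\left\langle\frac{\tr P+1}{N_s+1}\,\frac{\lambda\kappa}{1+\lambda\kappa}\right\rangle .
\ee

The law of $(Y,Z_{<j})$ involves only the widths of earlier bands. With those fixed, let $L_j\to\infty$. Then $P$ tends to the projector $P_\infty$ orthogonal to the columns of $Z_{<j}$, which has rank $N_s+2-j$. By bounded convergence, we can choose the $L_j$ in increasing order of $j$ so that replacing $P$ by $P_\infty$ changes the right side of Eq.~(\ref{sij}) by at most $N_s^{-2}$ for every $i$. Make this replacement.

For given coefficients, $Y_i$ is a linear combination of the columns of $Z_{<j}$ plus independent white noise, whose variance is given by Eq.~(\ref{vary}). The projector removes the first part. With $s=j/N_s$,
\be
\lambda\av\kappa=\frac{(1-s)\dot\Delta_i(s)}{1+\Delta_i(s)}+o(1)=\frac{\omega_i}{1-(1+\omega_i)s}+o(1),
\ee
uniformly in $j$. The function $\lambda\kappa/(1+\lambda\kappa)$ is concave in $\kappa$, so Jensen's inequality bounds its mean by $\omega_i/[(1+\omega_i)(1-s)]+o(1)$. The prefactor $(\tr P_\infty+1)/(N_s+1)$ is $1-s+o(1)$, and so the dependence on $s$ cancels:
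\be
\av{\sigma_{ij}^2}\le\lambda_{ji}\left[\frac{\omega_i}{1+\omega_i}+o(1)\right]+N_s^{-2}.
\ee
Summing over $j$,
\be\label{deev}
\av{\sigma_i^2}\le1+\frac{\omega_i\Delta_i(\gamma)}{1+\omega_i}+o(1)=1+\frac{\rho_i^2}{(1-\rho_i)(\rho_i+g)}+o(1)=\frac1{1-\rho_i^*}+o(1).
\ee

Finally, $\sigma_i$ is the conditional mean, given $(Y,Z)$, of the score for known coefficients, $-Y_{0i}+\sum_jb_{ji}\epsilon_{0j}$. That variable has fourth moment $3\av{(1+\sum_jb_{ji}^2)^2}=O(1)$.
\epf

The second term in Eq.~(\ref{deev}) can be written as $(1-\gamma)\Delta^2/(\Delta+\gamma)$, with $\Delta=\Delta_i(\gamma)$. This has the form of Deev's formula for the performance of Fisher's linear discriminant~\cite{Raudys}. Here it arises as a bound on all procedures.

\medskip\noindent{\it Information on the parameters.}
Let ${\cal O}$ consist of $Z$, together with $y_t$ and $w_t(0)$ for all $t\ge1$. This determines every simulation in every cosmology, so any estimator is a function of ${\cal O}$ and of the remaining data $w^{\rm d}$. Write $y$ for the hidden vector of the data.

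The coefficients $\beta'$ and the noises $e_t$ are independent of $(Y,Z)$. The conditional density of $y$ given ${\cal O}$ is therefore proportional to $f$, and has score $\sigma$. For the same reason, Gaussian regression of the $w_t(0)$ on the $z_t$ gives
\be\label{wd}
w^{\rm d}_i=\hat w_i+\tau h_i+(u_i\cdot p)\,y_i+v_i\cdot p,\qquad
\tau^2=1+z_0^T\Big(L'^{-2}I+\sum_{t\ge1}z_tz_t^T\Big)^{-1}z_0 .
\ee
Here $z_t$ is the vector $z$ of seed $t$, $\hat w$ is a function of ${\cal O}$, and $h$ is a standard normal vector independent of $({\cal O},y)$. As $L'\to\infty$, $\tau^2-1$ tends to a ratio of independent variables $\chi^2_d/\chi^2_{N_s-d+1}$~\cite{Muirhead}, which converges to $g$. We may thus choose $L'$ so that $\tau^{-2}\to1-\gamma$ in probability. Note that $\tau^{-2}\le1$ always.

Restrict the parameters to the line $p=\theta c$, where $c=F_*^{-1}\ell$ and $|\theta|\le\theta_0=W/|c|$. Write $\tilde u_i=u_i\cdot c$ and $\tilde v_i=v_i\cdot c$, and let $\phi(w^{\rm d},{\cal O})$ be bounded. Differentiating the Gaussian density of $w^{\rm d}$ given $({\cal O},y)$ yields
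\be\label{id1}
\frac{d\av\phi}{d\theta}=\Big\langle\phi\,\tau^{-1}\sum_ih_i(\tilde v_i+\tilde u_iy_i)\Big\rangle,
\ee
and also
\be
\frac{\partial}{\partial y_i}\av{\phi h_i\,|\,{\cal O},y}=\theta\tilde u_i\tau^{-1}\av{\phi\,(h_i^2-1)\,|\,{\cal O},y}.
\ee
Multiply the second identity by $\tau^{-1}$ and integrate by parts against the conditional density of $y$. The result is
\be\label{id2}
\left\langle\phi\left[\tau^{-1}h_i\sigma_i+\theta\tilde u_i\tau^{-2}(h_i^2-1)\right]\right\rangle=0 .
\ee
Add $(1-\rho_i^*)\tilde u_i$ times Eq.~(\ref{id2}) to Eq.~(\ref{id1}), for each $i$. This gives $d\av\phi/d\theta=\av{\phi U}$ with
\be
U=\frac1\tau\sum_ih_i\Big\{\tilde v_i+\tilde u_i\big[y_i+(1-\rho_i^*)\sigma_i\big]\Big\}+\frac\theta{\tau^2}\sum_i(1-\rho_i^*)\tilde u_i^2(h_i^2-1).
\ee
Because $h$ is independent of $\tau$, $y$ and $\sigma$, the $2r$ terms in $U$ are uncorrelated. Hence
\be\label{U2}
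\av{U^2}\le\sum_i\left\langle\tau^{-2}\Big\{\tilde v_i+\tilde u_i\big[y_i+(1-\rho_i^*)\sigma_i\big]\Big\}^2\right\rangle+2\theta_0^2\sum_i\tilde u_i^4 .
\ee

By Cauchy--Schwarz and the fourth moment bound in Lemma~\ref{hidden}, we can replace $\tau^{-2}$ by $1-\gamma$ at a cost $o(1)$. We have $\av{y_i}=\av{\sigma_i}=0$, $\av{y_i^2}=1$ and, integrating by parts, $\av{y_i\sigma_i}=-1$. Lemma~\ref{hidden} then gives
\be
\left\langle\big[y_i+(1-\rho_i^*)\sigma_i\big]^2\right\rangle\le1-2(1-\rho_i^*)+(1-\rho_i^*)+o(1)=\rho_i^*+o(1).
\ee
Inserting this in Eq.~(\ref{U2}) and using Eq.~(\ref{diag}),
\be
\av{U^2}\le(1-\gamma)\sum_i(\tilde v_i^2+\rho_i^*\tilde u_i^2)+O(\theta_0^2/r)+o(1)=c^TF_*c+O(\theta_0^2/r)+o(1).
\ee

Now take any estimator $\hat\phi$ of $\ell\cdot p$. We may assume that $|\hat\phi|\le W|\ell|$, so the simulators outside ${\cal S}_\delta$ contribute $o(1)$ to its average risk. Apply Eq.~(\ref{vT}) to the estimate $\hat\phi/(\ell\cdot c)$ of $\theta$, and note that $\ell\cdot c=c^TF_*c=\ell^TF_*^{-1}\ell$. Letting $N_b\to\infty$ and then $r\to\infty$, we obtain for every $\delta>0$
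\be
\liminf_{N_b\to\infty}{\cal R}\ge\frac{(\ell^TF_*^{-1}\ell)^2}{\ell^TF_*^{-1}\ell+\pi^2|c|^2/W^2}.
\ee
The right side tends to $\ell^TF_*^{-1}\ell$ as $W\to\infty$. This completes the proof of Theorem~\ref{thm}.

\subsection{Future surveys}

For one parameter, Eq.~(\ref{loss}) shows that the ratio of the new loss to the old one lies between $\frac12$ and $1$ times
\be\label{crit}
\min\left(\frac KF,\ \frac{Q}{gF}\right).
\ee
The new term is sub-dominant exactly when this is small. That requires either $K\ll F$, or a covariance that holds much less than a fraction $g$ of the information. The ratio is unbounded: take $Q=F/2$, $K=Q/g$ and $\gamma$ small.

It is not enough for the noise in $\hP$ to be nearly independent of cosmology, if this is measured in operator norm. That property holds throughout ${\cal S}_\delta$, whatever the value of $K$. In the notation of \S\ref{upper}, the $N_b\times N_s$ matrix with columns $\zeta_t$ has expected norm at most $(N_s\|V\|)^{1/2}+(\tr V)^{1/2}$~\cite{Gordon}, and Gaussian concentration limits the fluctuations of the norm to order $\|V\|^{1/2}$. The matrix with columns $\xi_t$ has all its singular values of order $\sqrt{N_s}$. For small $\delta$ and any $|p|\le W$, the error $\Delta\Psi(p)=\hP(p)-C(p)^{-1}$ therefore obeys $\|\Delta\Psi(p)-\Delta\Psi(0)\|=O(\sqrt\delta)$ with probability tending to one. Meanwhile $\|\Delta\Psi(0)\|\to2\sqrt\gamma/(1-\sqrt\gamma)$. The loss comes from many small changes adding up over the modes.

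There is a simple sufficient test. The matrix $\av{\xi_\alpha^T\Psi\xi_\beta}=H_{\alpha\beta}+\tr(\Psi R_\alpha CR_\beta^T)$ dominates both $H$ and $H-T$, so it always satisfies the conditions on $K$ in Eq.~(\ref{c2}). For one parameter, its ratio to $F$ is the mean $\chi^2$ of the difference between the fluctuations produced by one seed in two cosmologies a standard deviation apart. If this $\chi^2$, summed over all bands, is well below one, the new term is negligible.

Table~\ref{tab} evaluates the limiting formulas for 500 bands and $10^4$ seeds, where a fixed covariance would cost 5.3\%. The values of $K/F$ are illustrative; we have not measured them for any simulation suite.

\begin{table}[ht]
\caption{\label{tab}Increase in the variance of one parameter over $1/F$ for $\gamma=0.05$. The second column is Eq.~(\ref{plugin}) with $H=K$ and $T=0$. The last two columns are the minimax values of Theorem~\ref{thm}.}
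\begin{tabular}{cccc}
\hline\hline
$K/F$ & \ Linearized likelihood fit\ \ & \ Minimax, $Q/F=0.1$\ \ & \ Minimax, $Q/F=0.5$\\
\hline
0.1 & 5.8\% & 5.8\% & 5.8\%\\
1 & 10.8\% & 9.0\% & 10.5\%\\
10 & 61\% & 15\% & 42\%\\
100 & 559\% & 17\% & 94\%\\
\hline\hline
\end{tabular}
\end{table}

For two-point functions of wide surveys, $Q$ is expected to be a small part of $F$~\cite{Kodwani}, and a Gaussian approximation to their likelihood can overstate the information in the covariance~\cite{Carron}. When $Q=0$, Eq.~(\ref{est}) reduces to a fit with a fixed covariance, which is then minimax. The likelihood (\ref{like}) still pays the second term of Eq.~(\ref{plugin}).

\section{Conclusions}

For Gaussian simulations with a linear and weak response at fixed seed, we have found the asymptotic minimax cost of estimating a cosmology-dependent covariance. All of the information is reduced by the factor $1-N_b/N_s$. The information in the covariance is reduced further, by an amount set by how quickly a realization is scrambled as the cosmology changes. A reweighting of the two parts of the usual score attains this limit. No emulator, shrinkage estimator or learned summary built from the same bands and seeds has a smaller worst-case error.

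The theorem is a worst-case statement, and an accurate physical model can evade it. The example of \S\ref{toy} shows that a model of the fiducial covariance alone does not remove the new term: the model must also say how the covariance changes. We have not treated non-Gaussian bands, or methods that choose or inspect the initial conditions. Whether the new term matters for a given statistic depends on $K/F$, which can be bounded from seed-matched pairs of simulations.

\begin{thebibliography}{99}
\bibitem{DS} S.~Dodelson and M.~D.~Schneider, Phys. Rev. D {\bf 88}, 063537 (2013), arXiv:1304.2593.
\bibitem{Hartlap} J.~Hartlap, P.~Simon, and P.~Schneider, Astron. Astrophys. {\bf 464}, 399 (2007).
\bibitem{Taylor} A.~Taylor, B.~Joachimi, and T.~Kitching, Mon. Not. R. Astron. Soc. {\bf 432}, 1928 (2013), arXiv:1212.4359.
\bibitem{Percival} W.~J.~Percival {\it et al.}, Mon. Not. R. Astron. Soc. {\bf 439}, 2531 (2014), arXiv:1312.4841.
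\bibitem{SH} E.~Sellentin and A.~F.~Heavens, Mon. Not. R. Astron. Soc. {\bf 464}, 4658 (2017), arXiv:1609.00504.
\bibitem{Homer} J.~Homer, O.~Friedrich, and D.~Gruen, arXiv:2412.02311.
\bibitem{Pope} A.~C.~Pope and I.~Szapudi, Mon. Not. R. Astron. Soc. {\bf 389}, 766 (2008), arXiv:0711.2509.
\bibitem{Friedrich} O.~Friedrich and T.~Eifler, Mon. Not. R. Astron. Soc. {\bf 473}, 4150 (2018), arXiv:1703.07786.
\bibitem{Brown} L.~D.~Brown, Ann. Statist. {\bf 18}, 471 (1990).
\bibitem{RMB} I.~S.~Reed, J.~D.~Mallett, and L.~E.~Brennan, IEEE Trans. Aerosp. Electron. Syst. {\bf 10}, 853 (1974).
\bibitem{Cheng} Z.~Cheng, S.~Chen, and D.~Song, arXiv:2609.06136.
\bibitem{Morrison} C.~B.~Morrison and M.~D.~Schneider, arXiv:1304.7789.
\bibitem{Kodwani} D.~Kodwani, D.~Alonso, and P.~G.~Ferreira, arXiv:1811.11584.
\bibitem{CW} W.~R.~Coulton and B.~D.~Wandelt, arXiv:2305.08994.
\bibitem{Alsing} J.~Alsing and B.~Wandelt, Mon. Not. R. Astron. Soc. {\bf 476}, L60 (2018).
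\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Bernoulli {\bf 1}, 59 (1995).
\bibitem{Dicker} L.~H.~Dicker, Bernoulli {\bf 22}, 1 (2016).
\bibitem{Muirhead} R.~J.~Muirhead, {\it Aspects of Multivariate Statistical Theory} (Wiley, New York, 1982), Sec.~3.2.
\bibitem{BaiYin} Z.~D.~Bai and Y.~Q.~Yin, Ann. Probab. {\bf 21}, 1275 (1993).
\bibitem{JS} W.~James and C.~Stein, in {\it Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~1 (1961), p.~361.
\bibitem{Raudys} \v S.~Raudys and D.~M.~Young, J. Multivariate Anal. {\bf 89}, 1 (2004).
\bibitem{Gordon} Y.~Gordon, Israel J. Math. {\bf 50}, 265 (1985).
\bibitem{Carron} J.~Carron, Astron. Astrophys. {\bf 551}, A88 (2013).
\end{thebibliography}

\end{document}
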